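# Minimax Unbiased Active Regression under Stratified and Matroid Labeling Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In active regression, the covariates of a large pool are known and only a few responses can be obtained. Existing optimal guarantees assume that any $k$ units may be labeled. In applications, the labeled set must often respect stratum quotas, annotator capacities, or the rule that each subject receives one treatment. We study the minimax relative excess loss of unbiased estimators under an arbitrary matroid constraint, with no model for the responses. Let $\varepsilon$ be the largest ratio of total leverage to label budget over groups of units. We prove that the minimax risk is at least $\varepsilon$ minus the largest leverage, and at most $\{1+O(\varepsilon^{1/4})\}\varepsilon$ once $\varepsilon$ is below an absolute constant. When $\varepsilon$ and the sampling fractions are small, this determines the risk, including its leading constant, for every design and every constraint. No logarithm of the dimension appears. For stratum quotas we also give a bound with explicit constants. Finally, we show that some restriction on $\varepsilon$ is necessary: with one label per stratum and $\varepsilon=6/7$, the risk of every procedure can be arbitrarily large.

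## 1 Introduction

Many regression problems have abundant covariates and expensive responses. The analyst labels a small subset of a pool and tries to recover the least squares fit to the whole pool. Since the working model is rarely correct, one wants a guarantee that holds for every response vector. Exact unbiasedness is also useful, because averaging independent unbiased estimates reduces the excess loss in proportion to their number.

The labeled set can seldom be chosen freely. Each site of a study may contribute a fixed number of chart reviews. Each annotator may be qualified for only some records. In a trial or a contextual bandit, each subject reveals the outcome of just one action. These restrictions must hold in every realization of the sample, and each of them defines a matroid.

The existing theory mainly concerns a single overall budget. In dimension $d$, leverage score sampling gives relative excess loss $\epsilon$ with $O(d\log d+d/\epsilon)$ labels. Chen and Price (2019) removed the logarithm. Dolbeault and Chkifa (2023) obtained excess loss $\{1+o(1)\}d/k$ from $k$ labels as $k/d\to\infty$. These estimators are biased, and their sequential sampling rules need the freedom to select any unit at any step. Dereziński and Warmuth (2017) obtained unbiased estimators by volume sampling, Dereziński et al. (2019) formulated the minimax problem for unbiased estimators, and Dereziński et al. (2022) showed that $O(d\log d+d/\epsilon)$ labels suffice for them.

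Much less is known under constraints. The dependent leverage sampling of Shimizu et al. (2024) retains the logarithm for general designs. The matrix concentration bound of Harvey and Olver (2014) covers every matroid, but requires each group's budget to exceed its leverage by a factor of order $\log d$. Work on matroid-constrained optimal design, such as Madan et al. (2020) and Brown et al. (2024), optimizes classical criteria that presume a correctly specified model. The theorems of Marcus et al. (2015) and Anari and Oveis Gharan (2014) give spectral bounds without a logarithm for special matroids. They produce a single set, however, and an adversary can place all of the residual on that set.

We show that the rate $d/k$ has an exact analogue under every matroid constraint, and that an unbiased estimator attains it. The analogue is the largest ratio of leverage to budget over groups of units. We know of no earlier guarantee for arbitrary responses under general matroid constraints that avoids the factor $\log d$, even for biased estimators.

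Section 2 defines the problem and Section 3 presents the two ingredients of the construction. Section 4 states the minimax results, Section 5 applies them to multi-arm experiments, and Section 6 lists their limitations. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Data Structure

The pool consists of a known matrix $X\in\mathbb R^{N\times d}$ with nonzero rows and an unknown vector $y\in\mathbb R^N$. Random responses are covered by conditioning on $y$.

A *budget function* $b$ is an integer-valued, nondecreasing, submodular function on the subsets of $[N]$, with $b(\emptyset)=0$ and $b(\{i\})\ge1$. A set $S$ is *feasible* if $|S\cap T|\le b(T)$ for all $T$. Write $1_S$ for its indicator vector and $p(T)=\sum_{i\in T}p_i$. By Edmonds (1970), the feasible sets are the independent sets of a matroid, and the convex hull of their indicators is
$$P=\{p\in[0,1]^N:\ p(T)\le b(T)\text{ for all }T\}.$$

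Every loopless matroid arises in this way from its rank function. An overall budget corresponds to $b(T)=k$ for nonempty $T$. Quotas $n_j$ on strata $I_1,\dots,I_J$ correspond to $b(T)=\sum_{j:\,I_j\cap T\ne\emptyset}n_j$. For annotators with overlapping qualifications, $b(T)$ is the total capacity of those qualified for some unit of $T$.

### 2.2 Problem Set-Up

Fix a ridge parameter $\nu\ge0$ with $\Sigma=X^\top X+\nu I\succ0$. Let $\bar\beta$ minimize $L(\beta)=\|X\beta-y\|^2+\nu\|\beta\|^2$. Put $U=\Sigma^{-1/2}X^\top$ and $H=U^\top U$, so that $0\preceq H\preceq I$ and
$$L(\bar\beta)=y^\top(I-H)y,\qquad L(\beta)-L(\bar\beta)=\|\Sigma^{1/2}\beta-Uy\|^2. \tag{1}$$
The leverages are $h_i=H_{ii}>0$, and $h_{\max}=\max_i h_i$.

A *procedure* queries a feasible set of responses, possibly at random and adaptively, and returns $\hat\beta$. Its *risk* is the least $R\ge0$ such that
$$E\,L(\hat\beta)\le(1+R)L(\bar\beta)\quad\text{for every }y.$$
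It is *unbiased* if $E\hat\beta=\bar\beta$ for every $y$. Let $\mathcal R$ be the infimum of the risk over unbiased procedures. We compare $\mathcal R$ with
$$\varepsilon=\max_{T\neq\emptyset}\frac{h(T)}{b(T)},\qquad 
\varepsilon_*=\inf\Big\{t>0:\ \Big(\frac{h_i}{h_i+t(1-h_i)}\Big)_{i\le N}\in P\Big\}.$$
For an overall budget and $\nu=0$, we have $\varepsilon=d/k$. The second quantity includes a finite population correction.

## 3 Estimation Procedure

The construction has two steps. The first gives a sampling design that is always feasible and always well conditioned, and whose covariance is controlled by the inclusion probabilities. The second turns guarantees for imputation under working covariance models into an unbiased estimator that needs no model.

### 3.1 Step 1: Balanced sampling

**Theorem 1.** *Let $v_1,\dots,v_N$ be nonzero vectors with $\|v_i\|^2\le\theta\le200^{-2}$. Let $M_0\succeq0$ and $M(u)=M_0+\sum_iu_iv_iv_i^\top$. Suppose that $p\in P$, $0<\eta\le1$ and $M(\eta p)\succeq I$. Then there is a random feasible set $S$ such that*
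$$E\,1_S=p,\qquad M(1_S)\succeq(1-200\sqrt\theta)I\ \text{ always},\qquad \operatorname{cov}(1_S)\preceq\operatorname{diag}(\kappa_ip_i),$$
*where*
$$\kappa_i=(1-\eta)^2+4\{1-(1-\eta)^2\}(1-p_i)\le\min(4,\,1+6\eta).$$

**Remark 1.** The spectral conclusion is of Kadison–Singer type. Its proof uses a matrix inequality modeled on the variational formula of Lehner (1999). We recall the idea of giving this inequality a concave variance profile, and then finding a direction of negative curvature, from 2026 preprints on the algorithmic Kadison–Singer problem by Ezeunala and Jiang and by Kathuria. We cite these from memory and claim no credit for the idea, nor priority for the spectral conclusion alone. Covariance bounds for iterated rounding are due to Bansal (2019). We need all three conclusions for the same design, and Appendix A proves this in full.

### 3.2 Step 2: Imputation and bias removal

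Let $K\succ0$ be a working covariance for $y$, and let $f_i$ be the $i$th column of $K^{1/2}$. Write $\Pi_S$ for the orthogonal projection onto the complement of $\operatorname{span}\{f_i:i\in S\}$. The best linear imputation of $y$ from $y_S$ has error covariance $K^{1/2}\Pi_SK^{1/2}$.

We compare this with a hypothetical experiment that observes every $y_i$ with independent noise of variance $1/z_i$. With $Z=\operatorname{diag}(z)$, its error covariance is
$$(K^{-1}+Z)^{-1}=K^{1/2}Y_zK^{1/2},\qquad Y_z=\Big(I+\sum_iz_if_if_i^\top\Big)^{-1}.$$

**Proposition 1.** *Let $R\ge0$. Suppose that for every $K\succ0$ there is $z\in(0,\infty)^N$ such that*

*(A) $\sum_ih_i/z_i\le R\operatorname{tr}\{(I-H)K\}$;*

*(B) for every $Q\succeq0$, some feasible $S$ satisfies $\operatorname{tr}(Q\Pi_S)\le\operatorname{tr}(QY_z)$.*

*Then some unbiased procedure has risk at most $R$. It selects $S$ before seeing any response and is linear in $y_S$.*

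To verify (B) for a general constraint, we combine a regression fit with an inverse probability weighted correction, as in model-assisted survey estimation (Särndal et al., 1992). The spectral conclusion of Theorem 1 controls the fit, and the covariance conclusion controls the correction.

## 4 Minimax Analysis

### 4.1 General Constraints

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following hold for every $X$, $\nu$ and $b$.*

*(i) $\mathcal R\ge\varepsilon_*\ge\varepsilon-h_{\max}$.*

*(ii) If $\varepsilon\le c$, then $\mathcal R\le(1+C\varepsilon^{1/4})\,\varepsilon$.*

*(iii) If $\varepsilon_*+h_{\max}\le c$, then $\mathcal R\le5\varepsilon_*$.*

**Remark 2.** The natural inclusion probabilities are $h_i/\varepsilon$. If their maximum and $\varepsilon$ both tend to zero, then (i) and (ii) give
$$\mathcal R=\{1+o(1)\}\max_{T\ne\emptyset}\frac{h(T)}{b(T)},$$
uniformly in the dimension, the design and the constraint. The lower bound covers adaptive and nonlinear procedures, so neither feature helps an unbiased procedure to first order. Part (iii) covers large sampling fractions.

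### 4.2 Stratum Quotas

For quotas, a different argument gives explicit constants. Let $d_j=h(I_j)$, so that $\varepsilon=\max_jd_j/n_j$.

**Theorem 3.** *Put $m_j=n_j^2/(n_j+1)$. If $d_j<m_j$ for every stratum, then*
$$\mathcal R\le\max_j\frac{d_j}{m_j-d_j}.$$

**Remark 3.** Since $m_j>n_j-1$, quotas $n_j\ge1+d_j(1+1/\epsilon)$ suffice for risk $\epsilon$, however many strata there are. With one label per stratum and $\varepsilon<1/2$, the bound is $2\varepsilon/(1-2\varepsilon)$.

### 4.3 Breakdown under Tight Quotas

With an overall budget and $d/k$ bounded away from one, bounded risk is attainable in every dimension (Dolbeault and Chkifa, 2023). This fails under quotas, so the condition in Theorem 2(ii) cannot be weakened to $\varepsilon<1$.

**Theorem 4.** *For every integer $D\ge2$, there is a design with $\nu=0$, one label per stratum and $\varepsilon=6/7$ on which every procedure, biased or not, has risk at least $\frac17(5/4)^{D-1}-1$.*

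## 5 Example: Multi-Arm Experiments

Suppose that each of $J$ subjects receives one of $k\ge2$ treatments. For every arm, we want the least squares regression of all $J$ potential outcomes on the covariates. Each subject–arm pair is a unit, and each subject is a stratum with quota one.

Let $l$ be the largest leverage in the subjects' covariate matrix. Then $h_{\max}=l$, $\varepsilon=kl$ and $\varepsilon_*=(k-1)l/(1-l)$. For $2kl<1$, Theorems 2 and 3 give
$$\frac{(k-1)l}{1-l}\le\mathcal R\le\frac{2kl}{1-2kl}.$$
Moreover, $\mathcal R=\{1+o(1)\}k l$ as $k\to\infty$ and $kl\to0$.

Independent assignment cannot give such a bound. If the covariates indicate groups of size $1/l$, and the number of groups grows with $k$ and $l$ fixed, then some group–arm cell is empty with probability tending to one.

## 6 Discussion

Under any matroid constraint, the attainable risk is governed by the group whose budget is smallest relative to its leverage. The results have four limitations.

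- The proofs establish that the procedures exist. We do not claim a polynomial running time.
- The constant $c$ in Theorem 2 is very small, and we have practical constants only for quotas.
- The lower bound in Theorem 2 concerns unbiased procedures. It need not match our upper bounds when individual leverages are large.
- With one label per stratum, we locate the breakdown point only within $[1/2,6/7]$.

## References

- Anari, N. and Oveis Gharan, S. (2014). The Kadison–Singer problem for strongly Rayleigh measures and applications to asymmetric TSP. Preprint.
- Anari, N., Oveis Gharan, S. and Vinzant, C. (2018). Log-concave polynomials, entropy, and a deterministic approximation algorithm for counting bases of matroids. *FOCS*.
- Bansal, N. (2019). On a generalization of iterated and randomized rounding. *STOC*.
- Brown, A., Laddha, A. and Singh, M. (2024). Maximizing the minimum eigenvalue in constant dimension. Preprint.
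- Chen, X. and Price, E. (2019). Active regression via linear-sample sparsification. *COLT*.
- Darroch, J. N. (1964). On the distribution of the number of successes in independent trials. *Ann. Math. Statist.*
- Dereziński, M., Clarkson, K., Mahoney, M. and Warmuth, M. (2019). Minimax experimental design. *COLT*.
- Dereziński, M. and Warmuth, M. (2017). Unbiased estimates for linear regression via volume sampling. *NeurIPS*.
- Dereziński, M., Warmuth, M. and Hsu, D. (2022). Unbiased estimators for random design regression. *JMLR*.
- Dolbeault, M. and Chkifa, M. A. (2023). Randomized least-squares with minimal oversampling and interpolation in general spaces. arXiv:2306.07435.
- Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. *Combinatorial Structures and Their Applications*.
- Harvey, N. and Olver, N. (2014). Pipage rounding, pessimistic estimators and matrix concentration. *SODA*.
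- Lehner, F. (1999). Computing norms of free operators with matrix coefficients. *Amer. J. Math.*
- Madan, V., Nikolov, A., Singh, M. and Tantipongpipat, U. (2020). Maximizing determinants under matroid constraints. *FOCS*.
- Marcus, A., Spielman, D. and Srivastava, N. (2015). Interlacing families II. *Ann. of Math.*
- Särndal, C.-E., Swensson, B. and Wretman, J. (1992). *Model Assisted Survey Sampling*. Springer.
- Shimizu, A., Cheng, X., Musco, C. and Weare, J. (2024). Improved active learning via dependent leverage score sampling. *ICLR*.
- Wagner, D. (2011). Multivariate stable polynomials: theory and applications. *Bull. Amer. Math. Soc.*

# Appendix

## A Existence of the Balanced Design

We prove Theorem 1 by rounding one binary digit at a time. For a vector $l$ and a matrix $q\succ0$, define
$$\Psi(u)=l^\top u+(u-p)^\top q(u-p)+4\sum_iq_{ii}u_i(1-u_i).$$

**Lemma A1.** *Let $1/\Delta$ be a positive integer. Suppose that $u^0\in P\cap(\Delta/2)\mathbb Z^N$ and $M(u^0)\succeq\mu I$ with $0<\mu\le1$. Then some $u\in P\cap\Delta\mathbb Z^N$ satisfies*
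$$\Psi(u)\le\Psi(u^0),\qquad M(u)\succeq(\mu-53\sqrt{\Delta\theta})I.$$

*Proof.* Let $O=\{i:u_i^0\notin\Delta\mathbb Z\}$. For $s\in[0,1]^O$, put $u_i(s)=u_i^0+\Delta(s_i-\frac12)$ on $O$ and $u_i(s)=u_i^0$ elsewhere. Let $\mathcal P=\{s\in[0,1]^O:u(s)\in P\}$. With $g_i=\sqrt\Delta\,v_i$,
$$M(u(s))=M_1+\sum_{i\in O}s_ig_ig_i^\top,\qquad M_1\succeq0.$$

*Step 1: two subspaces.* For $s\in\mathcal P$, let $F=\{i:0<s_i<1\}$ and $m=|F|$.

By submodularity, the sets $T$ with $u(s)(T)=b(T)$ are closed under union and intersection. By standard uncrossing, their indicators are spanned by those of a maximal chain. Each difference of consecutive sets in the chain has integer $u(s)$-sum. The coordinates outside $\Delta\mathbb Z$ are exactly those in $F$, so any difference that meets $F$ contains at least two elements of $F$. Requiring zero sum on each difference therefore defines a subspace $E_1\subseteq\mathbb R^F$ of codimension at most $m/2$. Small moves along $E_1$ remain in $\mathcal P$.

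The Hessian of $\Psi(u(s))$ on $\mathbb R^F$ is $2\Delta^2\{q_{FF}-4\operatorname{diag}(q_{FF})\}$. After rescaling to unit diagonal, $q_{FF}$ has trace $m$, so at most $m/4$ of its eigenvalues are 4 or more. Hence the Hessian is negative definite on a subspace $E_2$ of codimension at most $m/4$.

*Step 2: an extremal point.* Put $c_0=450$ and, for $\ell\ge0$,
$$\omega(s,\ell)=(s-c_0\sqrt s\,\ell)_+\quad(0\le s<1),\qquad\omega(1,\ell)=1.$$
Call $(s,t,Y)$ *admissible* if $s\in\mathcal P$, $\Psi(u(s))\le\Psi(u^0)$, $Y\succ0$ and
$$Y^{-1}+tI\preceq M_1+\sum_{i\in O}\omega(s_i,g_i^\top Yg_i)\,g_ig_i^\top. \tag{2}$$

Let $a=26\sqrt{\Delta\theta}<1$ and $Y_0=I/a$. Since $\sqrt2c_0<26^2$, we have $\omega(\frac12,g_i^\top Y_0g_i)\ge(1-a)/2$. At $s\equiv\frac12$ and $Y=Y_0$, the right side of (2) is therefore at least $(1-a)M(u^0)\succeq(\mu-a)I$. So this point is admissible with $t=\mu-2a$.

Choose $\rho>0$ with $\rho\operatorname{tr}Y_0=\Delta\theta$, and maximize $t-\rho\operatorname{tr}Y$ over admissible triples. On a superlevel set, (2) bounds $t$ from above. The objective then bounds $t$ from below and $Y$ from above, and (2) bounds $Y^{-1}$. As $\omega$ is upper semicontinuous, superlevel sets are compact.

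Among the maximizers, take one with the least $\Psi(u(s))$. Because $\omega(s_i,\cdot)\le s_i$,
$$M(u(s))\succeq tI\succeq(\mu-2a-\Delta\theta)I. \tag{3}$$
We show that $m\le8$ at this point.

*Step 3: multipliers.* Write $\ell_i=g_i^\top Yg_i$ and $F_+=\{i\in F:\omega(s_i,\ell_i)>0\}$. For $i\in F_+$, put
$$\gamma_i=c_0\sqrt{s_i},\qquad\alpha_i=1-\frac{c_0\ell_i}{2\sqrt{s_i}}.$$
Since $0<\ell_i<\sqrt{s_i}/c_0$,
$$\tfrac12<\alpha_i<1,\qquad\gamma_i\ell_i^2\le1/c_0. \tag{4}$$

Hold $s$ fixed. In (2), replace $\omega$ by $s_i-\gamma_ig_i^\top Yg_i$ on $F_+$ and by zero on $F\setminus F_+$. This shrinks the admissible set and retains our maximizer. The resulting program in $(t,Y)$ is convex, and it is strictly feasible because $t$ can be lowered. It therefore has a multiplier $\Lambda\succeq0$, and stationarity in $Y$ reads
$$Y^{-1}\Lambda Y^{-1}=\rho I+\sum_{i\in F_+}\gamma_i\lambda_ig_ig_i^\top,\qquad\lambda_i=g_i^\top\Lambda g_i. \tag{5}$$
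Thus $\Lambda\succ0$, and complementary slackness makes (2) an equality.

Let $G_{ij}=(g_i^\top Yg_j)^2$ for $i,j\in F_+$. Evaluating (5) at the vector $Yg_j$ gives
$$\sum_{i\in F_+}\lambda_i\gamma_iG_{ij}<\lambda_j\qquad(j\in F_+). \tag{6}$$
In particular, the nonnegative matrix $\operatorname{diag}(\gamma)G$ has spectral radius less than one.

*Step 4: curvature.* Move $s$ to $s(\tau)=s+\tau\xi$ with $\xi\in\mathbb R^F$. Keep $t$ and the weights outside $F_+$ fixed, and define $Y(\tau)$ by equality in (2), with weights
$$w_i(\tau)=s_i(\tau)-c_0\sqrt{s_i(\tau)}\;g_i^\top Y(\tau)g_i\qquad(i\in F_+).$$
As equations in $w$, these have the invertible Jacobian $I-\operatorname{diag}(\gamma)G$. They therefore have a smooth solution near $\tau=0$, and this solution satisfies (2).

Write $r=w'(0)$ and $B=\sum_ir_ig_ig_i^\top$. All sums in this step run over $F_+$. Then
$$Y'(0)=-YBY,\qquad\ell'(0)=-Gr,\qquad\alpha_i\xi_i=r_i-\gamma_i(Gr)_i. \tag{7}$$
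The last relation is a linear bijection between $\xi_{F_+}$ and $r$.

Along the curve, $J(\tau)=\rho\operatorname{tr}Y(\tau)$ differs by a constant from
$$\rho\operatorname{tr}Y+\operatorname{tr}(\Lambda Y^{-1})-\sum_i\lambda_i\big(s_i-c_0\sqrt{s_i}\,g_i^\top Yg_i\big).$$
By (5), the gradient of this expression in $Y$ vanishes at $\tau=0$, so $Y''(0)$ does not enter $J''(0)$. Hence
$$J''(0)=2\operatorname{tr}(\Lambda BYB)-\sum_i\lambda_i\Big\{\frac{c_0\ell_i}{4s_i^{3/2}}\xi_i^2+\frac{c_0}{\sqrt{s_i}}\xi_i(Gr)_i\Big\}.$$

Define
$$\|r\|_*^2=\sum_i\lambda_i\ell_ir_i^2,\qquad Q_1(r)=\operatorname{tr}(\Lambda BYB),\qquad Q_2(r)=\sum_i\frac{\lambda_i\gamma_i}{\ell_i}(Gr)_i^2.$$
The arithmetic–geometric mean inequality gives
$$\frac{c_0}{\sqrt{s_i}}|\xi_i(Gr)_i|\le\frac{c_0\ell_i}{8s_i^{3/2}}\xi_i^2+\frac{2\gamma_i}{\ell_i}(Gr)_i^2.$$
Since $s_i<1$, it follows that
$$J''(0)\le2Q_1(r)+2Q_2(r)-\frac{c_0}8\|\xi_{F_+}\|_*^2. \tag{8}$$

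Both $Q_1$ and $Q_2$ are positive semidefinite. The $j$th diagonal entry of $Q_1$ is $\lambda_j\ell_j$. By $G_{ij}\le\ell_i\ell_j$ and (6), that of $Q_2$ is
$$\sum_i\lambda_i\gamma_iG_{ij}^2/\ell_i\le\lambda_j\ell_j.$$
So $Q_1+Q_2$ has trace at most $2m$ relative to $\|\cdot\|_*^2$. Consequently $Q_1(r)+Q_2(r)\le16\|r\|_*^2$ on a subspace of codimension at most $m/8$. Let $E_3\subseteq\mathbb R^F$ be its preimage under $\xi\mapsto r$, which has the same codimension.

For $\xi\in E_3$, (4) and (7) give
$$\|\xi_{F_+}\|_*\ge\|r\|_*-\sqrt{Q_2(r)/c_0}\ge(1-4/\sqrt{c_0})\|r\|_*.$$
Substituting in (8),
$$J''(0)\le\{32-(\sqrt{c_0}-4)^2/8\}\|r\|_*^2.$$
This is negative whenever $\xi_{F_+}\ne0$.

*Step 5: conclusion.* Suppose that $m>8$. Then $m/2+m/4+m/8+1<m$, so some nonzero $\xi\in E_1\cap E_2\cap E_3$ is orthogonal to the gradient of $\Psi(u(s))$. For small $\tau\ne0$ of either sign, the curve is admissible and $\Psi$ strictly decreases.

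If $\xi_{F_+}\ne0$, one sign of $\tau$ strictly decreases $J$, contradicting maximality. If $\xi_{F_+}=0$, then $J$ is constant, contradicting the choice of the least $\Psi$. Thus $m\le8$.

Finally, minimize $\Psi$ over the points of $\mathcal P$ that agree with $s$ outside $F$. A minimizer is integral, because at any nonintegral point the subspace $E_1\cap E_2$ is nonzero. This last move changes $M$ by at most $8\Delta\theta$ in operator norm. With (3), the total loss is at most $52\sqrt{\Delta\theta}+9\Delta\theta\le53\sqrt{\Delta\theta}$. ∎

*Proof of Theorem 1.* First let $\eta=1$. Call a feasible set *good* if it satisfies the spectral conclusion. Over all random good sets $S$, consider the pairs
$$(E1_S,V)\quad\text{with}\quad V\succeq E(1_S-p)(1_S-p)^\top.$$
They form a closed convex set. We must show that it contains $(p,\,4\operatorname{diag}\{p_i(1-p_i)\})$.

If it does not, separation gives $l$ and $q\succeq0$ with $\Psi(1_S)>\Psi(p)$ for every good $S$. There are finitely many sets, so we may perturb $q$ to make it positive definite. Choose $0\le u^0\le p$ with dyadic coordinates, so close to $p$ that $M(u^0)\succeq(1-\sqrt\theta)I$ and $\Psi(1_S)>\Psi(u^0)$ for every good $S$.

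Apply Lemma A1 successively with $\Delta=2^{-k},\dots,\frac12,1$. The total spectral loss is at most
$$\sqrt\theta+53\sqrt\theta\sum_{k\ge0}2^{-k/2}<200\sqrt\theta.$$
We obtain a good set with $\Psi(1_S)\le\Psi(u^0)$, a contradiction.

For general $\eta$, we first find a random feasible set $S_0$ with
$$E1_{S_0}=p,\qquad\operatorname{cov}(1_{S_0})\preceq\operatorname{diag}(p). \tag{9}$$
Anari et al. (2018) prove that the polynomial $\sum_{S\text{ a basis}}\prod_{i\in S}z_i$ of any matroid is log-concave on the positive orthant. Draw a basis with probability proportional to $\prod_{i\in S}z_i$, and let $p'$ be its vector of marginals. The Hessian of the logarithm, multiplied on both sides by $\operatorname{diag}(z)$, equals $\operatorname{cov}(1_S)-\operatorname{diag}(p')$. Hence (9) holds for $p'$.

The mean vectors of this exponential family fill the relative interior of the base polytope, and compactness extends (9) to its boundary. Any $p\in P$ is dominated by some $p'$ in the base polytope. Retain each selected element independently with probability $t_i=p_i/p_i'$, taking $t_i=0$ if $p_i'=0$. The resulting covariance is at most $\operatorname{diag}\{p_i't_i^2+p_i't_i(1-t_i)\}=\operatorname{diag}(p)$. This proves (9).

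Given $S_0$, apply the case $\eta=1$ to $\tilde p=(1-\eta)1_{S_0}+\eta p\in P$. This is permitted because $M(\tilde p)\succeq M(\eta p)\succeq I$. We have $E\tilde p=p$ and
$$E\,\tilde p_i(1-\tilde p_i)=\{1-(1-\eta)^2\}p_i(1-p_i).$$
The law of total covariance and (9) give the stated $\kappa_i$. ∎

## B Removal of the Bias

*Proof of Proposition 1.* Call a $d\times N$ matrix $A$ *feasible* if its nonzero columns form a feasible set. We use $\hat\beta=\Sigma^{-1/2}Ay$. By (1), it suffices to find a random feasible $A$ with
$$EA=U,\qquad E(A-U)^\top(A-U)\preceq R(I-H).$$

Let $\mathcal C$ be the set of pairs $(EA,V)$ with $V\succeq E(A-U)^\top(A-U)$, over all random feasible $A$. It is convex. To see that it is closed, replace $A$ by its conditional mean given its support. This preserves the mean and lowers the second moment, so we may assume that $A=A_S$ with probability $\pi_S$.

Along a convergent sequence in $\mathcal C$, each $\pi_S\|A_S\|_F^2$ is bounded. Pass to a subsequence on which every $\pi_S$ converges, and on which $A_S$ converges whenever $\pi_S$ has a positive limit. If $\pi_S\to0$, then $\pi_SA_S\to0$, and dropping that term only lowers the second moment. Thus the limit lies in $\mathcal C$.

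Suppose that $(U,R(I-H))\notin\mathcal C$. Write $\|A\|_K^2=\operatorname{tr}(AKA^\top)$. Strict separation gives $\Gamma$ and $K\succeq0$ such that, with a uniform positive margin,
$$\|A-U\|_K^2+2\operatorname{tr}\{(A-U)\Gamma^\top\}>R\operatorname{tr}\{(I-H)K\} \tag{10}$$
for every feasible $A$. Adding a small multiple of $I$ to $K$ preserves (10), so assume $K\succ0$. With $B=U-\Gamma K^{-1}$, the left side equals $\|A-B\|_K^2-\|U-B\|_K^2$.

Take $Q=K^{1/2}B^\top BK^{1/2}$. The minimum of $\|A-B\|_K^2$ over matrices supported on $S$ is $\operatorname{tr}(Q\Pi_S)$. By (B), some feasible $A$ satisfies
$$\|A-B\|_K^2\le\operatorname{tr}\{B(K^{-1}+Z)^{-1}B^\top\}=\min_{W\in\mathbb R^{d\times N}}\big\{\|W-B\|_K^2+\|W\|_{Z^{-1}}^2\big\}.$$
The choice $W=U$ bounds the left side of (10) by $\sum_ih_i/z_i$. Together with (A), this contradicts (10). ∎

The next lemma supplies the precisions $z$. From here on, $\ell_i(z)=f_i^\top Y_zf_i$.

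**Lemma B1.** *Let $K\succ0$.*

*(a) For every positive $z$,*
$$\sum_i\ell_i(z)\le\operatorname{tr}\{(I-H)K\}+\sum_ih_i/z_i.$$

*(b) Given a partition of $[N]$ into blocks $I_j$ and numbers $0<m_j<|I_j|$, there is a positive $z$, constant on each block, with $\sum_{i\in I_j}z_i\ell_i(z)=m_j$ for all $j$.*

*Proof.* The matrix $V=(K^{-1}+Z)^{-1}$ has diagonal $\ell(z)$ and satisfies both $V\preceq K$ and $V\preceq Z^{-1}$. Part (a) follows from $\operatorname{tr}V=\operatorname{tr}\{(I-H)V\}+\operatorname{tr}(HV)$.

For (b), set $z_i=e^{t_j}$ on $I_j$ and minimize $\log\det Y_z^{-1}-\sum_jm_jt_j$. This function is coercive because $\det Y_z^{-1}\ge\prod_i\{1+\lambda_{\min}(K)z_i\}$. Its stationarity equations are the required identities. ∎

We also use *row splitting*. Replace each $(x_i,y_i)$ by $k$ copies of $(x_i,y_i)/\sqrt k$, and give a set of copies the budget of the corresponding set of original units. This preserves $L$, $\varepsilon$ and the stratum leverages, and divides each individual leverage by $k$. A feasible set of copies comes from a feasible set of originals. Hence an upper bound for the split problem also holds for the original problem.

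## C Minimax Risk under General Constraints

*Proof of Theorem 2(i).* Take an unbiased procedure with risk at most $R$, where $0<R<\infty$. On $y=0$ it must return zero almost surely. Let $p_i$ be the probability that it queries unit $i$ on this input. Then $p\in P$.

Run the procedure with the same internal randomness on the $i$th coordinate vector. The two runs coincide unless unit $i$ is queried. So $\zeta=\Sigma^{1/2}\hat\beta$ is nonzero with probability at most $p_i$. Unbiasedness gives $\|E\zeta\|^2=h_i$. By Cauchy–Schwarz and (1),
$$h_i\le p_iE\|\zeta\|^2\le p_i\{h_i+R(1-h_i)\}.$$
As $P$ is closed downward, $R\ge\varepsilon_*$.

Every $t$ allowed in the definition of $\varepsilon_*$ satisfies $h(T)\le(h_{\max}+t)b(T)$ for all $T$. This gives $\varepsilon_*\ge\varepsilon-h_{\max}$. ∎

*Proof of Theorem 2(ii) and (iii).* Fix a positive $p\in P$ and $\eta\in(0,1]$ for which all $\kappa_i$ in Theorem 1 are positive. Fix $\theta$ with $\delta=200\sqrt\theta\le\frac12$, and suppose that $\mu=\max_ih_i/p_i<\eta\theta$. We prove
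$$\mathcal R\le\frac{\max_i\kappa_ih_i/p_i}{(1-\delta)^2\{1-\mu/(\eta\theta)\}}. \tag{11}$$

Let $K\succ0$. Lemma B1(b), with singleton blocks, gives $z'$ such that $z_i'\ell_i=\eta\theta p_i$, where $\ell_i=\ell_i(z')$. Lemma B1(a) then gives
$$\{1-\mu/(\eta\theta)\}\sum_i\ell_i\le\operatorname{tr}\{(I-H)K\}.$$
Define
$$z_i=\frac{(1-\delta)^2p_i}{\kappa_i\ell_i}.$$
Condition (A) now holds with $R$ equal to the right side of (11).

To verify (B), apply Theorem 1 with $M_0=Y_{z'}$ and $v_i=(\theta/\ell_i)^{1/2}Y_{z'}^{1/2}f_i$. Here $\|v_i\|^2=\theta$ and $M(\eta p)=I$. Writing $W_S=\sum_{i\in S}(\theta/\ell_i)f_if_i^\top$, the resulting design always satisfies
$$\Pi_S\preceq(I+W_S)^{-1}\preceq Y_{z'}/(1-\delta). \tag{12}$$

Fix $g\in\mathbb R^N$. Put $g_0=Y_zg$, $a_i=z_if_i^\top g_0$ and $V=\sum_ia_i^2/z_i$. Then
$$g=g_0+\sum_ia_if_i,\qquad g^\top Y_zg=\|g_0\|^2+V.$$
The inverse probability weighting error
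$$e=\sum_i\Big(1-\frac{1_S(i)}{p_i}\Big)a_if_i$$
has mean zero. The vector $(I+W_S)g_0+e$ differs from $g$ by an element of $\operatorname{span}\{f_i:i\in S\}$, so $\Pi_S$ maps both to the same point. Using the first inequality in (12), expanding, and then using the second,
$$g^\top\Pi_Sg\le g_0^\top(I+W_S)g_0+2g_0^\top e+\frac{e^\top Y_{z'}e}{1-\delta}.$$

Since $\kappa_i\le4$ and $\delta\le\frac12$,
$$E\,g_0^\top W_Sg_0=\sum_i\frac{\theta p_i}{\ell_i}\frac{a_i^2}{z_i^2}\le16\theta V\le\delta V.$$
The matrix with entries $a_ia_jf_i^\top Y_{z'}f_j/(p_ip_j)$ is positive semidefinite. The covariance bound of Theorem 1 therefore gives
$$E\,e^\top Y_{z'}e\le\sum_i\frac{\kappa_i\ell_ia_i^2}{p_i}=(1-\delta)^2V.$$
Adding the terms, $E\,g^\top\Pi_Sg\le\|g_0\|^2+V$. Thus $E\Pi_S\preceq Y_z$, which implies (B). Proposition 1 proves (11).

For (ii), suppose that $\varepsilon\le400^{-4}$, and split rows until $h_{\max}\le\varepsilon$. Then $p=h/\varepsilon\in P$. Taking $\eta=\varepsilon^{1/4}$ and $\theta=\eta^2$ in (11) gives
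$$\mathcal R\le\frac{1+6\eta}{(1-200\eta)^2(1-\eta)}\,\varepsilon\le(1+C\varepsilon^{1/4})\varepsilon.$$

For (iii), take $t$ slightly larger than $\varepsilon_*$, and set
$$p_i=\frac{h_i}{h_i+t(1-h_i)},\qquad\eta=1,\qquad\theta=4000^{-2}.$$
Then $0<\kappa_ih_i/p_i=4t(1-h_i)\le4t$. With $c=400^{-4}$, we also have $\mu\le h_{\max}+t\le\theta/10$. So (11) gives $\mathcal R\le4t/(0.95^2\cdot0.9)<5t$. Let $t\downarrow\varepsilon_*$. ∎

## D Minimax Risk under Stratum Quotas

Let $\sigma_n(a)$ denote the elementary symmetric polynomial of degree $n$. The following is a form of Darroch's (1964) rule for the mode of a sum of Bernoulli variables.

**Lemma D1.** *If $a_k>0$, $n\ge1$ and $\sum_ka_k/(1+a_k)\le n^2/(n+1)$, then $\sigma_n(a)\le\sigma_{n-1}(a)$.*

*Proof.* Suppose that $\sigma_n(a)>\sigma_{n-1}(a)$. Write $a_{-k}$ for $a$ without its $k$th entry, and put
$$\pi_k=\frac{a_k\sigma_{n-1}(a_{-k})}{\sigma_n(a)},\qquad \pi_k'=\frac{a_k\sigma_{n-2}(a_{-k})}{\sigma_{n-1}(a)}.$$
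These sum to $n$ and $n-1$, respectively. Newton's inequalities give $\pi_k'\le\pi_k\le1$, and our supposition gives $\pi_k/a_k<1-\pi_k'$. Hence
$$\sum_k\pi_k^2\frac{1+a_k}{a_k}<\sum_k\{\pi_k+\pi_k(\pi_k-\pi_k')\}\le n+1.$$
Cauchy–Schwarz now gives $\sum_ka_k/(1+a_k)>n^2/(n+1)$, a contradiction. ∎

A real polynomial is *stable* if it has no zero whose coordinates all lie in the open upper half-plane. We use two standard facts (Wagner, 2011):

- $\det(I+\sum_j\zeta_jA_j)$ is stable when all $A_j\succeq0$.
- Differentiation, or substitution of a real value, maps a stable polynomial to a stable or zero polynomial.

The argument below adapts the barrier method of Marcus et al. (2015) to the extraction of coefficients.

*Proof of Theorem 3.* Split rows so that $|I_j|\ge n_j$, and fix $K\succ0$. Lemma B1(b), applied to the strata with $m_j=n_j^2/(n_j+1)$, gives precisions equal to some $z_j$ on $I_j$. By Lemma B1(a),
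$$\sum_j(m_j-d_j)/z_j\le\operatorname{tr}\{(I-H)K\}.$$
Thus (A) holds with $R=\max_jd_j/(m_j-d_j)$.

For (B), fix $Q\succeq0$ and define
$$\Phi_0(t,\zeta)=\det\Big(I+tQ+\sum_j\zeta_j\sum_{i\in I_j}f_if_i^\top\Big).$$
Let $\Phi_j$ be the coefficient of $\zeta_j^{n_j}$ in $\Phi_{j-1}$. By Cauchy–Binet and $K\succ0$, each $\Phi_j$ has nonnegative coefficients and a positive constant term. Each is therefore nonzero, and hence stable.

We claim that, at $t=0$ and $\zeta=z$,
$$\partial_u\log\Phi_j\le\partial_u\log\Phi_{j-1} \tag{13}$$
for every variable $u$ of $\Phi_j$.

Proceed by induction on $j$. Fix all variables except $\zeta_j$ at the stated point. Then
$$\Phi_{j-1}=C_j\prod_k(1+a_k\zeta_j/z_j),\qquad C_j>0,\quad a_k>0,$$
with at least $n_j$ factors. The induction hypothesis gives
$$\sum_k\frac{a_k}{1+a_k}=z_j\,\partial_{\zeta_j}\log\Phi_{j-1}\le z_j\,\partial_{\zeta_j}\log\Phi_0=m_j.$$

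By stability and continuity, the real rational function $\phi(\zeta_j)=\partial_u\Phi_{j-1}/\Phi_{j-1}$ has nonpositive imaginary part on the upper half-plane. Its poles are therefore simple with positive residues, and its polynomial part is affine with nonpositive slope. As $\phi\ge0$ on the positive axis, that slope is zero. Thus
$$\phi(\zeta_j)=c_*+\sum_k\frac{c_k}{1+a_k\zeta_j/z_j},\qquad c_k\ge0.$$

Extracting the coefficient of $\zeta_j^{n_j}$ from $\phi\,\Phi_{j-1}$ gives
$$\partial_u\log\Phi_j=c_*+\sum_kc_k\frac{\sigma_{n_j}(a_{-k})}{\sigma_{n_j}(a)}.$$
Lemma D1 applies to each $a_{-k}$, so
$$\sigma_{n_j}(a)=\sigma_{n_j}(a_{-k})+a_k\sigma_{n_j-1}(a_{-k})\ge(1+a_k)\sigma_{n_j}(a_{-k}).$$
Hence $\partial_u\log\Phi_j\le\phi(z_j)$, which is (13).

Finally, Cauchy–Binet gives
$$\Phi_J(t)=\sum_S\det(K_{SS})\{1+t\operatorname{tr}(Q\Pi_S)+O(t^2)\},$$
where $S$ ranges over the sets with exactly $n_j$ units in each stratum. So $\partial_t\log\Phi_J$ at zero is a weighted average of $\operatorname{tr}(Q\Pi_S)$ over feasible sets. By (13), this average is at most $\partial_t\log\Phi_0=\operatorname{tr}(QY_z)$. Thus (B) holds, and Proposition 1 completes the proof. ∎

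## E A Design with Unbounded Risk

*Proof of Theorem 4.* Take a tree whose root has seven children, whose other internal nodes have two children, and whose $n_L=7\cdot2^{D-1}$ leaves are at depth $D$. There is one coefficient per node. Write $e_v$ for the coordinate vector of node $v$ and $v^-$ for its parent.

Each nonroot node contributes a stratum with the two rows $e_v\pm5^{-1/2}e_{v^-}$. Each leaf also contributes a stratum with the single row $\sqrt2e_v$. All quotas equal one.

The matrix $X^\top X$ is diagonal, with entry $14/5$ at every internal node, including the root, and entry $4$ at every leaf. The stratum leverages are therefore $5/7+1/7$, $1/2+1/7$ and $1/2$. Thus $\varepsilon=6/7$.

Draw $\beta\sim N(0,\tau^2I)$. Let $y$ equal $X\beta$ plus independent standard normal noise on the singleton rows only. Then $E\,L(\bar\beta)\le E\,L(\beta)=n_L$.

Condition on the internal randomness and the transcript of any procedure. The choice of queries depends only on earlier answers, so the posterior of $\beta$ is Gaussian on the affine subspace determined by the queried noiseless rows. Its precision there is at most $\tau^{-2}I+2\sum_{v\text{ a leaf}}e_ve_v^\top$.

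At most one row of each pair is queried. Working down the tree, we can therefore choose a vector $\psi$ annihilated by all queried noiseless rows, with $\psi_{\rm root}=1$ and $\psi_v^2=5^{-\operatorname{depth}(v)}$. By Cauchy–Schwarz, the posterior variance of $\beta_{\rm root}$ is at least
$$\big(\tau^{-2}\|\psi\|^2+2n_L5^{-D}\big)^{-1},$$
and this quantity does not depend on the transcript.

The seven pairs of rows at depth one give $L(\hat\beta)\ge\frac{14}5(\hat\beta_{\rm root}-\beta_{\rm root})^2$. Average the risk inequality over $y$ and let $\tau\to\infty$. A procedure with risk $R$ must then satisfy
$$1+R\ge\frac{14}5\cdot\frac{5^D}{2n_L^2}=\frac17\Big(\frac54\Big)^{D-1}.\qquad∎$$
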